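# Optimal estimation of the on-time tail index in a dynamic Erdős–Rényi random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ edges follows an independent stationary alternating renewal process, and only the total number of edges is recorded, at $K$ consecutive times. We determine how accurately the index $\alpha$ of a power-law tail of the on-times can be estimated without a parametric model. The on- and off-times are assumed aperiodic, with tails $O(k^{-\gamma})$ for some $\gamma>2$. The on-time tail is Pareto up to a relative error $O(k^{-\kappa})$, with $\kappa\in(0,1]$ known. We find the minimax rate for all $(n,K)$, both when the off-time tail is negligible and when it may be the heavier one. The bounds agree up to constants, apart from a logarithmic factor in one crossover window. There are three phases. In a small graph the edge count gives the same rate as observing every edge. In an intermediate range the rate is set by the on-times longer than $n\log n$, and deteriorates as the graph grows. In a large graph a method of moments is optimal, of order two in the first setting and order three in the second.

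## 1. Introduction

*Model.* We work with the dynamic Erdős–Rényi graph of Mandjes and Wang [15]. Time is discrete, and there is a known number $n$ of potential edges. Edge $j$ is described by a stationary process $I_j(k)\in\{0,1\}$ whose successive on- and off-times are independent copies of random variables $X,Y\in\mathbb N$. Different edges are independent. Write
$$f_k=\mathbb P(X=k),\qquad g_k=\mathbb P(Y=k),\qquad \lambda=\frac1{\mathbb EX+\mathbb EY},\qquad \varrho=\lambda\,\mathbb EX .$$
The data are the counts $A(k)=\sum_{j=1}^nI_j(k)$ for $k=1,\dots,K$.

*Objective.* The estimators of [15] require parametric forms for both distributions, and $n$ is fixed. The concluding section of that paper raises two problems. One is to estimate $\alpha$ and $C_X$ from the asymptotic information $\mathbb P(X\ge k)\sim C_Xk^{-\alpha}$, for which correlations over long time scales are suggested. The other is to let $n$ and $K$ grow together. We treat the two problems at once and ask for the best possible accuracy. We stay in the finite-variance range, which is also the range of [15, Proposition 2].

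*Complications.* No on-time is observed. An on-time of length $L$ raises the average count over its duration by only $1-\varrho$, while the other edges make this average fluctuate on the scale $\sqrt{n/L}$. Adding edges therefore creates more long on-times, but also hides them. Moreover, the correlations decay according to the heavier of the two tails, which may belong to the off-times.

*Classes of distributions.* As in the classical theory of tail estimation [11], a rate of convergence requires a second-order condition. Fix $2<\gamma<\bar\alpha$, $\kappa\in(0,1]$ and $M>1$. For $\alpha\in[\gamma,\bar\alpha]$, let $\mathscr C_3(\alpha)$ consist of the pairs of distributions with $\min\{f_1,f_2,g_1,g_2\}\ge1/M$ such that, for some $C_X\in[1/M,M]$ and all $k\geq 1$,
$$|\mathbb P(X\ge k)-C_Xk^{-\alpha}|\le Mk^{-\alpha-\kappa},\qquad \mathbb P(Y\ge k)\le Mk^{-\gamma}.$$
Here the off-time tail need not be regular, and it may be much heavier than the on-time tail. Let $\mathscr C_2(\alpha)$ be the subclass in which it is negligible, in the sense that $\mathbb P(Y\ge k)\le Mk^{-\alpha-\kappa}$. The subscripts refer to the order of the moments that we will use.

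*Contributions.* Define
$$r_0=(nK)^{-\frac{\kappa}{2\kappa+\alpha}},\quad r_1=\frac{(n\log 3n)^{\alpha/2}}{\sqrt{nK}},\quad r_2=K^{-\frac{\kappa}{2\kappa+2\alpha-3}},\quad r_3=\min\Big\{1,\Big(\frac nK\Big)^{\frac{\kappa}{2\kappa+2\alpha-4}}\Big\},$$
and
$$R_j=R_j(\alpha)=\max\big\{r_0,\ \min\{r_1,r_j\}\big\},\qquad j=2,3 .$$

**Theorem 1.** *Let $j\in\{2,3\}$.*

*(i) There is an estimator $\hat\alpha$, depending only on the data and on $j,n,\gamma,\bar\alpha,\kappa,M$, with the following property. For every $\epsilon>0$ there is a $C$ such that*
$$\mathbb P\big(|\hat\alpha-\alpha|>CR_j(\alpha)\big)\le\epsilon$$
*for all $n,K\ge1$, all $\alpha\in[\gamma,\bar\alpha]$ and all distributions in $\mathscr C_j(\alpha)$.*

*(ii) Let $M$ be sufficiently large and $\alpha\in[\gamma,\bar\alpha)$. There is a $c>0$ such that the following holds for all $n,K\ge1$. Put $\delta=cR_j(\alpha)$, unless $1/\log3n<r_1/r_j<\log 3n$, in which case put $\delta=cR_j(\alpha)/\log3n$. Then every estimator has error at least $\delta/2$, with probability at least $1/4$, for some member of $\mathscr C_j(\alpha)\cup\mathscr C_j(\alpha+\delta)$. The same statement with $\delta=cr_0$ holds even if every edge is observed individually.*

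For $n=K^\nu$ the theorem gives three phases, separated by
$$\nu_1=\frac1{2\kappa+\alpha-1},\qquad \nu_2=\frac{2\alpha-3}{(\alpha-1)(2\kappa+2\alpha-3)},\qquad \nu_3=\frac1{\kappa+\alpha-1}.$$

| Size of the graph | Rate on $\mathscr C_j$ | Source of the information |
|---|---|---|
| $0\le\nu<\nu_1$ | $r_0$ | single long on-times, with no loss of rate from aggregation |
| $\nu_1<\nu<\nu_j$ | $r_1$ | single on-times of length about $n\log n$ |
| $\nu>\nu_j$ | $r_j$ | moments of order $j$ |

For example, take $\alpha=3$ and $\kappa=1$. The rate improves from $K^{-1/5}$ at fixed $n$ to roughly $K^{-1/4}$ at $\nu=1/4$, and then worsens. On $\mathscr C_2$ it settles at $K^{-1/5}$ for $\nu>3/10$. On $\mathscr C_3$ it equals $(n/K)^{1/4}$ for $1/3<\nu\le1$. The constant $C_X$ can be estimated at the cost of a further factor $\log K$ (Remark 1).

The lower bounds are proved for the count process itself, without a Gaussian approximation. Their main tool is an exact identity that exchanges one long on-time for a chain of short ones.

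*Literature.* Three lines of work are related to ours. To our knowledge, none of them gives the optimal rate for the present problem.

- The inference program of [15] has been continued, for finite-dimensional parameters, in [2, 9, 16]. The relevance of third-order correlations for superposed two-state signals is known from the study of ion channels [8].
- For directly observed samples the optimal rate is due to Hall and Welsh [11]. Our $r_0$ is their rate at sample size $nK$.
- Work on aggregated heavy-tailed durations has concentrated on $\alpha<2$, where the aggregate has long memory [12, 18, 21]. The closest statistical result is that of Faÿ, Roueff and Soulier [7]. They obtain a rate of the form $r_0$ for a wavelet estimator in the infinite-source Poisson model with fixed intensity and $1<\alpha<2$, without a lower bound. Goldenshluger [10] estimates the M/G/$\infty$ service time distribution from covariances, and studies optimality in a related Gaussian model.

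We also use several known techniques. Roots of empirical characteristic functions are standard for grouped data [14, 17]. Moves that preserve the margins of a table are familiar from [5], and the loss of the pairing between starting and ending times resembles the broken sample problem [1, 13]. The comparison with an erasure channel is taken from Polyanskiy and Wu [19]. We combine it with Lindeberg's replacement method, in the spirit of [22].

*Organization.* Section 2 collects estimates from renewal theory. Section 3 constructs the moment estimators. Section 4 constructs an estimator for the first two phases and proves Theorem 1(i). Section 5 proves Theorem 1(ii), and Section 6 concludes. Appendix A contains the single-edge estimates used in Section 4.

## 2. Preliminaries

The letters $C,c$ denote positive constants that depend only on $\gamma,\bar\alpha,\kappa,M$ and may change between lines. The symbols $O$, $O_{\mathbb P}$ and $\asymp$ are uniform in $n$, $K$, the scale $L$ and the distributions. A generic edge is denoted by $I$.

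We say that a power series $\sum_ka_kz^k$ is *of type $B$* if $a_k=Bk^{-\alpha}+O(k^{-\alpha-\kappa})$, with $a_0$ and $B$ bounded. The first lemma is a uniform version of classical facts [3, 20].

**Lemma 1.** *Let $a$ and $\tilde a$ have coefficients $O((1+k)^{-\beta})$, where $\beta\in[\gamma,\bar\alpha]$. Then so does $a\tilde a$, and so does $1/a$ provided that $|a(z)|\ge c$ for $|z|\le1$. If $a$ and $\tilde a$ are of types $B$ and $\tilde B$, then $a\tilde a$ is of type $B\tilde a(1)+\tilde Ba(1)$ and, under the same proviso, $1/a$ is of type $-B/a(1)^2$.*

*Proof.* For the product, split the convolution at $k/2$. Then use that $(k-i)^{-\alpha}=k^{-\alpha}+O(ik^{-\alpha-1})$ for $i\le k/2$, and that both sequences have a bounded absolute first moment.

Let $b=1/a$. The admissible series $a$ form a compact subset of $\ell^1$. Wiener's lemma and the continuity of inversion therefore give $\sum_k|b_k|\le C$. From $b'=-a'b^2$,
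$$kb_k=-\sum_{i=0}^k(b^2)_i\,(k-i)a_{k-i}.$$
If $b_k=O(k^{-s})$, then $(b^2)_k=O(k^{-s})$, and the display gives $kb_k=O(k^{1-\beta}+k^{-s})$. Iterating from $s=0$ yields $b_k=O(k^{-\beta})$. If $a$ is of type $B$, the terms with $i>k/2$ sum to $O(k^{-\alpha})$. The others sum to $Bb(1)^2k^{1-\alpha}+O(k^{1-\alpha-\kappa})$. ∎

Let $F$ and $G$ be the generating functions of $X$ and $Y$, and put
$$\tilde F=\frac{1-F}{1-z},\qquad \tilde G=\frac{1-G}{1-z},\qquad \tilde H=\frac{1-FG}{1-z}=\tilde G+G\tilde F .$$
Their coefficients are $\mathbb P(X>k)$, $\mathbb P(Y>k)$ and $\mathbb P(X+Y>k)$. By aperiodicity, $\tilde F$ and $\tilde H$ have no zeros on the closed unit disc. By compactness they are uniformly bounded away from zero there.

A *cycle* is an on-time together with the next off-time. Let $u_k$ be the probability that a cycle starts at time $k$, given that one starts at time $0$.

**Lemma 2.** *We have $|u_k-\lambda|\le Ck^{1-\gamma}$. Given that a cycle starts at time $0$, the law of $(I(k))_{k\ge t}$ is within $Ct^{1-\gamma}$ of the stationary law in total variation. If $U$ and $V$ are functions of $(I(k))_{k\le0}$ and $(I(k))_{k\ge t}$, bounded by one, then*
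$$|\mathrm{Cov}(U,V)|\le Ct^{1-\gamma}.\tag{1}$$

*Proof.* The differences $u_k-u_{k-1}$ are the coefficients of $1/\tilde H$, so the first claim follows from Lemma 1. Decompose according to the last start of a cycle at or before $t$. With $u_k=0$ for $k<0$, the total variation distance is at most
$$\sum_{i\ge0}|u_{t-i}-\lambda|\,\mathbb P(X+Y>i)\le Ct^{1-\gamma}.$$
For (1), condition on the path up to the first start of a cycle after time $0$. This start occurs after $t/2$ with probability $O(t^{1-\gamma})$. ∎

In particular the covariances of $I$ are summable, so that
$$\mathrm{Var}\sum_kc_kI(k)\le C\sum_kc_k^2.\tag{2}$$

All our estimators have the same form. We construct statistics $\hat T_L$ and $\hat T_{2L}$ that equal $\Lambda L^{1-\alpha}$ and $\Lambda(2L)^{1-\alpha}$ up to a relative error $O_{\mathbb P}(e)$, with the same $\Lambda$. Then
$$\hat\alpha_L=1+\log_2|\hat T_L/\hat T_{2L}|,\quad\text{projected on }[\gamma,\bar\alpha],\tag{3}$$
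has error $O_{\mathbb P}(e)$. If the expression is undefined we set $\hat\alpha_L=\gamma$. Because of the projection, we may always assume that $e$ is small.

The relevant scales are $L_1=n\log3n$ and $L_j=r_j^{-1/\kappa}$ for $j=0,2,3$. They satisfy
$$r_0^2=\frac{L_0^\alpha}{nK},\qquad r_1^2=\frac{L_1^\alpha}{nK},\qquad r_2^2=\frac{L_2^{2\alpha-3}}K,\qquad r_3^2=\frac{nL_3^{2\alpha-4}}K,\tag{4}$$
where the last identity requires $n\le K$.

## 3. Method of moments

### 3.1. Eliminating the off-times

Let $z\in(0,1)$, and let $\tau,\tau'$ be independent of each other and of the edge, with $\mathbb P(\tau=t)=\mathbb P(\tau'=t)=(1-z)z^{t-1}$ for $t\ge1$. Define
$$\Upsilon(z)=\mathbb P\big(I(0)=1,\,I(\tau)=0\big),\qquad \Theta(z)=\mathbb P\big(I(-\tau')=0,\,I(0)=1,\,I(\tau)=0\big).$$
Let $J$ be the probability that the edge is off $\tau-1$ time units after the start of an off-time. By the memoryless property $J=1-G+GFJ$, so $J=\tilde G/\tilde H$. For $i,l\ge0$, the interval $[-i,l]$ is an on-time with probability $\lambda f_{i+l+1}$, and given this event the past and future are independent. Hence
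$$\Upsilon=\lambda\sum_{i,l}f_{i+l+1}z^lJ=\lambda\tilde FJ,\qquad \Theta=\lambda\sum_{i,l}f_{i+l+1}z^{i+l}J^2=\lambda F'J^2 .$$
With $b=1/\tilde F$ it follows that
$$\Xi:=\frac{\Theta}{\Upsilon^2}=\frac{b+(1-z)b'}{\lambda}.\tag{5}$$
The off-time distribution enters $\Xi$ only through the constant $\lambda$.

To isolate the contribution of the tail, fix an integer $m>\bar\alpha+1$. For $L\ge2m+2$ put
$$\mathcal D_L\Phi=\sum_{i=0}^m(-1)^i\binom mi\Phi\Big(1-\frac{i+1}L\Big)=L^{-m}\,\mathbb E\,\Phi^{(m)}\Big(1-\frac{1+U}L\Big),$$
where $U$ is a sum of $m$ independent uniform variables on $[0,1]$. If $\Phi$ is of type $B$, comparison with an integral gives
$$\Phi^{(m)}(1-x)=B\,\Gamma(m+1-\alpha)\,x^{\alpha-1-m}+O(x^{\alpha+\kappa-1-m}).$$

By Lemma 1, $b$ is of type $-C_X\lambda^2/\varrho^2$. On $\mathscr C_2(\alpha)$ the series $G$ and $\tilde G$ are of type $0$, so that $\Upsilon$ is of type $\lambda(1-\varrho)^2C_X$. Also, (5) gives $\lambda\Xi^{(m)}=(1-m)b^{(m)}+(1-z)b^{(m+1)}$. Writing $c_\alpha=\Gamma(m+1-\alpha)\,\mathbb E(1+U)^{\alpha-1-m}$, we obtain
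$$\begin{aligned}\mathcal D_L\Upsilon&=c_\alpha\lambda(1-\varrho)^2C_X\,L^{1-\alpha}\big(1+O(L^{-\kappa})\big)&&\text{on }\mathscr C_2(\alpha),\\ \mathcal D_L\Xi&=c_\alpha(\alpha-2)\lambda\varrho^{-2}C_X\,L^{1-\alpha}\big(1+O(L^{-\kappa})\big)&&\text{on }\mathscr C_3(\alpha).\end{aligned}\tag{6}$$

### 3.2. Estimator

Put $x(k)=I(k)-\varrho$ and $x^\pm(k)=\sum_{t\ge1}(1-z)z^{t-1}x(k\pm t)$. Then
$$\Upsilon=\mathbb E\big[(\varrho+x)(1-\varrho-x^+)\big],\qquad\Theta=\mathbb E\big[(1-\varrho-x^-)(\varrho+x)(1-\varrho-x^+)\big].$$
These are polynomials in $\varrho$ and in the means of products of two or three of $x^-,x,x^+$. Centered moments of orders two and three are additive over independent edges, which suggests the following estimators.

Let $n\hat\varrho$ be the sample mean of the counts. Put $\hat A=A-n\hat\varrho$, and define $\hat A^\pm$ in the same way as $x^\pm$, keeping only the lags $t<K/3$. Estimate $\mathbb E[xx^+]$ by $1/n$ times the average of $\hat A(k)\hat A^+(k)$ over the middle third of the sample, and treat the other products likewise. Substitution gives $\hat\Upsilon$ and $\hat\Xi$. In (3) we use $\hat T_L=\mathcal D_L\hat\Upsilon$ on $\mathscr C_2$ and $\hat T_L=\mathcal D_L\hat\Xi$ on $\mathscr C_3$.

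**Proposition 1.** *If $L\geq 2m+2$ and $L=O(n)$, then*
$$\hat\alpha_L-\alpha=\begin{cases}O_{\mathbb P}\big(L^{-\kappa}+\sqrt{L^{2\alpha-3}/K}\,\big)&\text{on }\mathscr C_2(\alpha),\\[2pt] O_{\mathbb P}\big(L^{-\kappa}+\sqrt{nL^{2\alpha-4}/K}\,\big)&\text{on }\mathscr C_3(\alpha).\end{cases}$$

*Proof.* We may assume $L^{2\alpha-3}\le CK$. All values of $z$ involved satisfy $1-z\asymp1/L$. Truncating the lags therefore changes the single-edge moments by $O(e^{-cK/L})$, which is negligible. From now on $x^\pm$ denote the truncated sums.

*Step 1: one edge.* For a stationary process $v$, write $\Sigma(v)=\sum_k|\mathrm{Cov}(v(0),v(k))|$. By (1) and (2), we have $\Sigma(x),\Sigma(x^\pm)\le C$ and $\mathrm{Var}\,x^\pm\le C/L$. The product of any two of $x^-,x,x^+$ has mean $O(1/L)$.

Let $v$ be a product of two or three of these processes. Then $\mathrm{Var}\,v\le C/L$. Dropping the lags beyond $k/3$ changes $v$ by $O(z^{k/3}L^{-1/2})$ in $L^2$. Hence (1) gives $|\mathrm{Cov}(v(0),v(k))|\le C(z^{k/3}/L+k^{1-\gamma})$, and so $\Sigma(v)\le C$.

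*Step 2: all edges.* Let $v^1,\dots,v^q$, with $q\le3$, be centered stationary processes defined from one edge. Consider the time average of the sum of $v^1_{j_1}\cdots v^q_{j_q}$ over distinct edges $j_1,\dots,j_q$. Terms with different index sets are orthogonal, so its second moment is at most
$$\frac{Cn^q}K\,\Sigma(v^1)\prod_{i=2}^q\mathrm{Var}\,v^i.\tag{7}$$
Suppose first that the counts are centered by $n\varrho$. Expand the products over the edges and sort the terms according to which indices coincide. By (7), the second-order estimators have variance $O(1/(KL)+1/(nK))$.

For the third-order estimator, three distinct indices contribute $O(n/(KL^2))$, and three equal indices contribute $O(1/(nK))$. If exactly two indices coincide, we split the corresponding product into its centered part and its mean. These contribute $O(1/(KL))$ and $O(n/(KL^2))$. Since $L=O(n)$, the errors at orders two and three are
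$$O_{\mathbb P}\big((KL)^{-1/2}\big)\qquad\text{and}\qquad O_{\mathbb P}\big(L^{-1}\sqrt{n/K}\,\big).\tag{8}$$

*Step 3: conclusion.* By (2), $\hat\varrho-\varrho=O_{\mathbb P}((nK)^{-1/2})$. Centering by $n\hat\varrho$ changes the second-order estimators by $O_{\mathbb P}(1/K)$ and the third-order estimator by $O_{\mathbb P}(\sqrt{n/K}\,(1/L+1/K))$. Thus (8) remains valid. As $\Upsilon\ge\lambda^2$, the two bounds in (8) apply to $\hat\Upsilon$ and $\hat\Xi$, respectively. Divide by $L^{1-\alpha}$ and use (6). ∎

## 4. Beyond moments: single long on-times

### 4.1. Estimator

Let $w=L^{-1}\sum_{k=1}^LI(k)-\varrho$. A large positive value of $w$ is typically caused by one long on-time. We estimate a smooth functional of the upper tail of $w$ by taking the $n$-th root of an empirical characteristic function.

Fix $\varepsilon>0$ such that $1-\varrho\ge8\varepsilon$ throughout the classes. The following lemma is proved in Appendix A.

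**Lemma 3.** *The following hold on $\mathscr C_3(\alpha)$.*

*(i) For $L^{-1/4}\le x\le1$, we have $\mathbb P(w>x)\le CL^{1-\alpha}x^{-\alpha}$ and $\mathbb P(|w|>x)\le CL^{1-\gamma}x^{-\gamma}$.*

*(ii) Let $h\ge0$ vanish on $(-\infty,\varepsilon]$, with $|h|,|h'|,|h''|\le C$. Then $\mathbb Eh(w)=\Lambda L^{1-\alpha}+O(L^{1-\alpha-\kappa})$, where*
$$\Lambda=\lambda C_X\int_0^1(1-\varrho)h'\big((1-\varrho)x\big)\Big(\frac{x^{1-\alpha}}{\alpha-1}+\frac{1-x}{x^{\alpha}}\Big)dx\ \ge\ c\,h(1-\varrho).$$

*(iii) Let $\tau$ be the time from $L$ until the next start of a cycle. For $x\ge L/2$,*
$$\mathbb P(w>\varepsilon/2,\ \tau>x)\le CL^{1-\alpha}(x/L)^{1-\gamma}.$$

Choose a smooth function $h_0:\mathbb R\to[0,1]$, supported in $[4\varepsilon,3]$ and equal to one on $[5\varepsilon,2]$. Put
$$y=4\bar\alpha\varepsilon^{-1}\log L,\qquad\sigma^2=\varepsilon/y,$$
and let $h$ be the convolution of $h_0$ with the $\mathscr N(0,\sigma^2)$ density. Then $h(x)=\int h^*(u)e^{iux}du$, where the Fourier transform is $h^*(u)=h_0^*(u)e^{-\sigma^2u^2/2}$.

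Let $\hat\mu$ be the sample mean of the counts, rounded to the nearest multiple of $1/(8y)$. Let $\bar A_1,\dots,\bar A_B$ be the averages of the counts over $B=\lfloor K/L\rfloor$ consecutive blocks of length $L$. Define
$$\hat\Phi(u)=\frac1B\sum_{b=1}^Be^{iu(\bar A_b-\hat\mu)},\qquad \mathrm{rt}_u(z)=\max\big\{|z|,\tfrac12e^{-\sigma^2u^2/4}\big\}^{1/n}e^{i\,\mathrm{Arg}(z)/n},$$
$$\hat T_L=\int_{-2y}^{2y}h^*(u)\,\mathrm{rt}_u\big(\hat\Phi(u)\big)\,du .$$
The statistic $\hat T_{2L}$ uses blocks of length $2L$, with the same $y$, $\sigma$, $h$ and $\hat\mu$.

**Proposition 2.** *There is a constant $C_1$ such that, for $L\ge C_1L_1$, the estimator (3) satisfies on $\mathscr C_3(\alpha)$*
$$\hat\alpha_L-\alpha=O_{\mathbb P}\big(L^{-\kappa}+\sqrt{L^\alpha/(nK)}\,\big).$$

*Proof.* We may assume that $L$ is large and $L^\alpha\le nK$. By the choice of $C_1$, we can make $n/L$ smaller than any fixed multiple of $\sigma^2$. Put $p=nL^{1-\alpha}\le1$. We treat $\hat T_L$; the argument for $\hat T_{2L}$ is the same.

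*Step 1: linearization.* The sample mean has variance $O(n/K)=O(L^{2-\alpha})$. With probability tending to one as $L\to\infty$, $\hat\mu$ is therefore one of at most three grid points within $1/(8y)$ of $n\varrho$. So we may treat $\theta=n\varrho-\hat\mu$ as non-random, with $|\theta|\le1/(8y)$.

Let $W_b=\bar A_b-n\varrho$, which is a sum of $n$ independent copies of $w$. With $\phi(u)=\mathbb Ee^{iuw}$, the mean of $\hat\Phi(u)$ is $\Phi(u)=(e^{iu\theta/n}\phi(u))^n$.

By (2), $\mathbb Ew^2\le C/L$. Lemma 3(i), with $x$ a small negative power of $L$, gives $\mathbb E|w|^3\le x\,\mathbb Ew^2+\mathbb P(|w|>x)\le CL^{-1-c}$. For $|u|\le2y$ it follows that
$$|\Phi(u)|\ge e^{-\sigma^2u^2/4},\qquad |u\theta|+n|\mathrm{Arg}\,\phi(u)|\le\tfrac14+Cny^3\,\mathbb E|w|^3\le\tfrac12 .$$
Hence the principal root $\Phi^{1/n}$ equals $e^{iu\theta/n}\phi$. For all $|z|\le1$,
$$\Big|\mathrm{rt}_u(z)-\Phi^{1/n}-\tfrac1n\Phi^{1/n-1}(z-\Phi)\Big|\le\frac Cn(1+u^2)e^{\sigma^2u^2/2}|z-\Phi|^2 .$$
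Indeed, for $|z-\Phi|\le|\Phi|/2$ this is Taylor's formula. Otherwise it suffices to note that both roots are within $C(1+u^2)/n$ of one. Integrating, we find
$$\hat T_L=\mathbb Eh(w+\theta/n)+\frac1{nB}\sum_{b=1}^B\big(\Psi(W_b)-\mathbb E\Psi(W_b)\big)+\mathcal E,\tag{9}$$
where
$$\Psi(x)=\int_{-2y}^{2y}h^*(u)\phi(u)^{1-n}e^{iu(x+\theta/n)}du,$$
$$|\mathcal E|\le CL^{-4\bar\alpha}+\frac Cn\int_{-2y}^{2y}(1+u^2)|h_0^*(u)|\,|\hat\Phi(u)-\Phi(u)|^2du .$$

*Step 2: $\Psi$ responds only to large positive values.* We claim that
$$|\Psi(x)|\le Cp+C\,\mathbf 1\{x>\varepsilon\},\qquad\mathbb P(W>\varepsilon/2)\le Cp,\tag{10}$$
where $W$ is a sum of at most $n$ independent copies of $w$. The bound $|\Psi|\le C$ follows from the lower bound on $|\Phi|$.

Let $\eta=\varepsilon(\gamma-2)/(8\bar\alpha)$, $w'=\min\{w,\eta\}$ and $\chi(z)=\mathbb Ee^{izw'}$. By Lemma 3(i), $|\mathbb Ew'|\le C/L$ and
$$\mathbb E\big[w'^2e^{y\max\{w',0\}}\big]\le e\,\mathbb Ew^2+e^{y\eta}\,\mathbb P(w>1/y)\le C/L .$$
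On the rectangle $z=u-iv$, with $|u|\le2y$ and $0\le v\le y$, we thus have $|\chi(z)-1|\le C(1+|z|^2)/L\le1/2$. Consequently
$$|\chi(z)|^{l}\le Ce^{\sigma^2|z|^2/4},\qquad -n\le l\le n.\tag{11}$$

For real $u$ we have $|\phi-\chi|\le CL^{1-\alpha}$. Replacing $\phi$ by $\chi$ therefore changes $\Psi$ by $O(p)$. After this replacement, move the contour to the other three sides of the rectangle. Integration by parts gives $|h_0^*(u-iv)|\le Ce^{-4\varepsilon v}/(1+u^2)$. For $x\le\varepsilon$, the integrand on those sides is at most
$$\frac{C}{1+u^2}\exp\Big(-2\varepsilon v-\frac{\sigma^2u^2}4+\frac{3\sigma^2v^2}4\Big)\le\frac{Ce^{-\varepsilon y}}{1+u^2}.$$
Since $e^{-\varepsilon y}=L^{-4\bar\alpha}\le p$, this proves the first claim in (10). The second follows from (11) at $z=-iy$:
$$\mathbb P(W>\varepsilon/2)\le n\,\mathbb P(w>\eta)+Ce^{-\varepsilon y/2+\sigma^2y^2/4}\le Cp .$$

*Step 3: variances.* Let $d\ge2$ and $x=(d-1)L/2$. Let $\tau_j$ be the time from $L$ until edge $j$ next starts a cycle. Condition on the path of each edge up to that start. By Lemma 2,
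$$|\mathrm{Cov}(\Psi(W_1),\Psi(W_{1+d}))|\le C\sum_{j=1}^n\mathbb E\Big[|\Psi(W_1)|\big(\mathbf 1\{\tau_j>x\}+x^{1-\gamma}\big)\Big].$$
If $W_1>\varepsilon$, then either edge $j$ contributes more than $\varepsilon/2$, or the other edges do. The latter event is independent of $\tau_j$. By (10) and Lemma 3(iii), the right-hand side is at most $Cp(nx^{1-\gamma}+d^{1-\gamma})\le Cp\,d^{1-\gamma}$.

This bound is summable in $d$, and $\mathbb E|\Psi(W_1)|^2\le Cp$. The middle term of (9) is therefore $O_{\mathbb P}(n^{-1}\sqrt{p/B})$. The same covariance inequality, applied to $e^{iuW_b}$, gives $\mathbb E|\hat\Phi-\Phi|^2\le C/B$. Hence $\mathcal E=O_{\mathbb P}(L^{-4\bar\alpha}+1/(nB))$. Relative to $L^{1-\alpha}=p/n$, these errors are $O_{\mathbb P}(L^{-1}+(pB)^{-1/2})$, and $pB\asymp nKL^{-\alpha}$.

*Step 4: bias.* On $(-\infty,3\varepsilon/2]$ the function $h(\cdot+\theta/n)$ is $O(L^{-4\bar\alpha})$. At that cost we may multiply it by a fixed smooth cutoff that vanishes below $\varepsilon$ and equals one above $3\varepsilon/2$. Lemma 3(ii) then applies, with the same $\Lambda\ge c$ at the scales $L$ and $2L$. ∎

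### 4.2. Proof of Theorem 1(i)

Suppose first that the tuning may depend on $\alpha$. If $r_j<r_1$, then $L_j=O(n)$ by (4), and Proposition 1 with $L\asymp L_j$ gives error $O_{\mathbb P}(r_j)$. Otherwise, Proposition 2 with $L\asymp\max\{L_0,L_1\}$ gives error $O_{\mathbb P}(\max\{r_0,r_1\})$. In both cases we take $L$ to be a power of two.

The error bounds in both propositions increase with $\alpha$. The estimator tuned to $\bar\alpha$ is therefore a pilot estimator $\tilde\alpha$ with error $O_{\mathbb P}(K_j^{-c})$, where $K_2=K$ and $K_3=K/n$. Let $\hat\alpha$ be the estimator tuned to $\tilde\alpha$.

If $K_j$ is bounded, then $R_j\ge c$ and there is nothing to prove. If $n^{\gamma-1}>K$, then $r_1>1$ for every value of the index, and the tuning involves only $L_j$, which is a power of $K_j$. If $n^{\gamma-1}\le K$, then $\log(nK)\le C\log K_j$. In either case, the rates and scales used in the tuning are within a factor two of their true values, with probability tending to one as $K_j\to\infty$. On this event $\hat\alpha$ belongs to a non-random list of boundedly many estimators, each with error $O_{\mathbb P}(R_j)$. A union bound completes the proof. ∎

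**Remark 1.** The constant $C_X$ can be estimated with error $O_{\mathbb P}(R_j\log3K)$. In (6) and in Lemma 3(ii), $\Lambda/C_X$ is a known Lipschitz function of $(\alpha,\varrho,\lambda)$, bounded away from zero. The average of $(A(k+1)-A(k))^2/(2n)$ estimates $\lambda$ with error $O_{\mathbb P}(K^{-1/2})$, by (7), and $K^{-1/2}\le CR_j$. It remains to divide $|\hat T_L|L^{\hat\alpha-1}$ by the estimated value of $\Lambda/C_X$, and to project on $[1/M,M]$. ◊

## 5. Lower bounds

In this section the constants do not depend on $M$.

### 5.1. A family of alternatives

Let $P=(p_l)$ and $Q=(q_l)$ be distributions on $\mathbb N$. In the *model $(P,Q)$*, a stationary renewal process cuts the time axis of each edge into *pieces*. A new piece is on and has length $l$ with probability $p_l/2$. It is off and has length $l$ with probability $q_l/2$. Merging adjacent pieces of the same kind gives a stationary alternating renewal process with
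$$F=\frac P{2-P},\qquad G=\frac Q{2-Q}.$$
We write $\lambda'$ for the rate at which pieces start.

Call a smooth function $\psi$ on $(0,\infty)$ *admissible* if it vanishes on $(0,8]$, is at least $-1$, and has $|x\psi'|+|x^2\psi''|$ bounded by a sufficiently small constant. Put $T(x)=x^{1-\alpha}e^{-\psi(x)}$. Define $P_\psi$ by
$$p_l=T(l)-2T(l+1)+T(l+2)\quad(l\ge3),\qquad p_1=p_2=\tfrac12\big(1-T(3)+T(4)\big).$$
Then $p_l\asymp l^{-2}T(l)\le Cl^{-1-\alpha}$. The mean of $P_\psi$ and the value $p_1=p_2\ge1/3$ do not depend on $\psi$. We write $P_0$ for the case $\psi=0$.

Let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $(0,8]$ and $\omega=1$ on $[16,\infty)$. For $1\le\ell_0\le\ell_1$ and $\delta>0$ we use
$$\psi(x)=\delta\,\omega(x/\ell_0)\log(x/\ell_1),\qquad a(x)=1+|\log(x/\ell_1)|,$$
under the condition
$$\delta\,a(\ell_0)\le c\,\ell_0^{-\kappa}\tag{12}$$
with $c$ small. This $\psi$ is admissible, and
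$$|\psi|+|x\psi'|+|x^2\psi''|\le C\delta\,a(x).\tag{13}$$

We check that $P_\psi$ produces the index $\alpha'=\alpha+\delta$. Put $C'=(\alpha'-1)\ell_1^\delta$, so that $C'\asymp1$ by (12). For $k\ge16\ell_0$, the tail $T(k)-T(k+1)$ equals $C'k^{-\alpha'}(1+O(1/k))$. For smaller $k$ the relative error is $O(1/k+\delta a(k))$, and
$$\delta a(k)\le c\,\ell_0^{-\kappa}\big(1+|\log(\ell_0/k)|\big)\le Ck^{-\kappa}.$$
Now apply Lemma 1 to $\tilde F=2(1-P)/((1-z)(2-P))$. It shows that $X$ satisfies the tail condition of our classes, with index $\alpha'$ and $C_X=2C'$, once $M$ is large. Likewise, $P_0$ produces the index $\alpha$, and every admissible function produces a tail $O(k^{-\alpha})$.

### 5.2. Hiding a long piece among short ones

**Proposition 3.** *Let $\psi_0$ and $\psi_1$ be admissible. Suppose that $\psi_1-\psi_0$ satisfies (13) and vanishes on $(0,\ell]$, where $\ell\ge1$. Let $Q$ be $P_0$ or the point mass at $1$. Let $d$ be the total variation distance between the laws of the data in the models $(P_{\psi_0},Q)$ and $(P_{\psi_1},Q)$.*

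*(i) We have $d\le C\delta\,a(\ell)\sqrt{nK\ell^{-\alpha}}$, even if every edge is observed.*

*(ii) If $n$ is large, $\ell\le n$, $\ell_1\le L_1$ and $K\le n^{2\bar\alpha}$, then*
$$d\le C\delta\Big(a(\ell)\sqrt{K\ell^{3-2\alpha}}+\frac{a(L_1)}{r_1}\Big).$$

*Proof.* Interpolate linearly between $\psi_0$ and $\psi_1$, with a parameter in $[0,1]$. Then $d$ is at most the supremum, along this path, of the square root of the Fisher information. We bound it at an arbitrary point of the path.

*Step 1: the score.* Use a smooth dyadic partition of unity to write the derivative of $T$ along the path as $\sum_LC\delta a(L)\varphi_L$, where $L\ge\ell/4$ runs over powers of two. Here $\varphi=\varphi_L$ vanishes outside $[L,4L]\cap[8,\infty)$. Its differences $H_l=\varphi(l)-\varphi(l+1)$ and $h_l=H_l-H_{l+1}$ satisfy
$$|H_l|\le L^{-\alpha},\qquad|h_l|\le p_l,\qquad\sum_lh_l=\sum_lH_l=0 .$$

Consider the trace of the pieces of one edge on $[1,K]$. Its probability is $\lambda'$ times a product over the pieces. The factor of an on-piece is the sum of $p_l/2$ over all intervals $[s,s+l)$ that have the given trace. The rate $\lambda'$ is constant along the path. The factors depend on $T$ only through its values up to $K$, so the terms with $L>K$ have no effect.

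Let $N_{s,l}$ be the number of edges for which $[s,s+l)$ is an on-piece. Differentiating the product shows that the score of the data $A=(A(1),\dots,A(K))$ is $\sum_{L\le K}C\delta a(L)\,\mathbb E[S_L\mid A]$, where
$$S_L=\sum_{s\le K,\ s+l\ge2}\frac{h_l}{p_l}N_{s,l}.$$
The same formula holds with the individual paths in place of $A$.

The variable $S_L$ is a sum of $n$ independent centered terms. For one edge, the pieces starting after time $1$ contribute a martingale, and one more piece covers time $1$. Therefore
$$\|S_L\|_2^2\le Cn(K+L)\sum_l h_l^2/p_l\le CnKL^{-\alpha}.\tag{14}$$
Summing over $L$ proves (i). For (ii) we show that
$$\big\|\mathbb E[S_L\mid A]\big\|_2\le C\sqrt{KL^{3-2\alpha}}\;e^{CL/n},\qquad L\le\min\{K,L_1\}.\tag{15}$$

*Step 2: an exact identity.* Let $n_v$ be the number of edges that start a piece at time $v$. Let $\mathcal F_v$ be generated by all pieces starting at or before $v$, including their lengths. Then $n_v$ is $\mathcal F_{v-1}$-measurable, and given $\mathcal F_{v-1}$ the pieces starting at $v$ are multinomially distributed.

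Condition on $\mathcal F_{-4L-1}$, and consider the table that counts the pieces of each kind and length starting at each $v\in[-4L,K+4L]$. A table is possible if at each such $v$ as many pieces start as have just ended. Its probability is
$$\prod_vn_v!\,\prod_{v,l}\frac{(p_l/2)^{N_{v,l}}}{N_{v,l}!}$$
times a factor that involves only the off-pieces.

For $l\ge3$, consider the following operation on the on-pieces:
$$[s,s+l)\ \text{ and }\ [v,v+1),\ s<v\le s+l-2\qquad\longmapsto\qquad[v,v+2),\ s\le v\le s+l-2 .$$
It preserves the multisets of starting points and of end points. Hence it preserves $A$ and every $n_v$. It is a bijection from the possible tables that contain the pieces on the left to those that contain the pieces on the right. Comparing probabilities, and using $p_1=p_2$, we obtain
$$\mathbb E\Big[\frac{N_{s,l}}{p_l}\prod_{v=s+1}^{s+l-2}\mathbf 1\{N_{v,1}\ge1\}\,\Big|\,A,(n_v)\Big]=\mathbb E\Big[\frac{N_{s,2}}{p_2}\prod_{v=s+1}^{s+l-2}\zeta_v\,\Big|\,A,(n_v)\Big],\tag{16}$$
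where $\zeta_v=N_{v,2}/(N_{v,1}+1)$.

*Step 3: normalization.* A direct computation gives $\mathbb E[\zeta_v\mid\mathcal F_{v-1}]=1-(1-p_1/2)^{n_v}$. Let $\xi_v$ be $\zeta_v$ divided by this mean if $n_v\ge\lambda'n/2$, and let $\xi_v=1$ otherwise. By binomial concentration, $\mathbb E[(\xi_v-1)^4\mid\mathcal F_{v-1}]\le C/n^2$. Thus $\xi_v$ has conditional mean one, and its conditional second and fourth moments are at most $1+C/n$. Put
$$Z_{s,v}=\frac{N_{s,2}}{p_2}\prod_{i=s+1}^v\xi_i,\qquad 0\le v-s\le4L .$$
Since $N_{s,2}$ is binomial with parameters $n$ and $\lambda'p_2/2$, and $L\le L_1$,
$$\mathbb EZ_{s,v}=n\lambda'/2,\qquad\mathrm{Var}\,Z_{s,v}\le CnLe^{CL/n},\qquad\mathbb EZ_{s,v}^4\le n^C .\tag{17}$$

Write $U\simeq V$ if $\|\mathbb E[U-V\mid A]\|_2\le e^{-cn}$. Such errors are negligible in (15). Let $\mathcal G$ be the event that $n_v\ge\lambda'n/2$ throughout the table. With probability at least $1-e^{-cn}$, the event $\mathcal G$ occurs and all $N_{v,1}$ are positive. On $\mathcal G$, the products of the $\zeta_v$ and of the $\xi_v$ agree up to a factor $1+O(e^{-cn})$.

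Multiply (16) by $h_l\mathbf 1_{\mathcal G}$ and sum. There are polynomially many terms, so the indicators can be removed using $|h_l|N_{s,l}/p_l\le n$ and the fourth moments in (17). This gives
$$S_L\simeq\sum_{s\le K}\ \sum_{v\ge\max\{s,0\}}h_{v-s+2}Z_{s,v}.$$
Now sum by parts in $v$. The increments with $v>K$ have mean zero given $\mathcal F_K$, and hence given $A$. We are left with
$$S_L\simeq\sum_{s<0}H_{2-s}Z_{s,0}+\sum_{v=1}^K(\xi_v-1)U_v,\qquad U_v=\sum_{s<v}H_{v-s+2}Z_{s,v-1}.\tag{18}$$

*Step 4: the two terms of (18).* Since $\sum_lH_l=0$, we may center each $Z_{s,v-1}$ in $U_v$. By (17), $\mathbb EU_v^2\le CnL^{3-2\alpha}e^{CL/n}$. The second term of (18) is a martingale, and so its second moment is at most $CKL^{3-2\alpha}e^{CL/n}$.

For the first term we reverse time. Note that
$$N_{s,2}\prod_{v=s+1}^0\zeta_v=N_{0,2}\prod_{v=s+1}^0\frac{N_{v-1,2}}{N_{v,1}+1}.$$
Both counts in the $v$-th ratio on the right concern pieces whose last point is $v$. Given all pieces with a later last point, these are multinomially distributed with $n_{v+1}$ trials. As in Step 3, we may replace the ratios by variables that have mean one under this conditioning.

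The data $A$ and the count $N_{0,2}$ are determined by the pieces with last point at least $1$. Hence the first term of (18) is $\simeq(N_{0,2}/p_2)\sum_lH_l=0$. This proves (15).

*Step 5: summation over the scales.* Use (15) for $L\le c_1L_1$ and (14) for larger $L$, where $c_1$ is a small constant. Apart from the factor $C\delta$, the three ranges contribute as follows.

- The scales $L\le n$ contribute $O(a(\ell)\sqrt{K\ell^{3-2\alpha}})$.
- The scales $L>c_1L_1$ contribute $O(a(L_1)/r_1)$, by (4).
- The remaining scales contribute $O(n^{Cc_1}\log^2n\,\sqrt{Kn^{3-2\alpha}})$. Since $2\alpha-3>\alpha-1$, this is $O(1/r_1)$ when $c_1$ is small. ∎

### 5.3. Interchanging on and off

On $\mathscr C_3$ a perturbation of the on-times can also be disguised as a perturbation of the off-times.

**Proposition 4.** *Let $P$ and $Q$ come from admissible functions, and suppose that $p_l=q_l$ for $l\ge n^{1-c_2}$, where $c_2>0$ is fixed. Put*
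$$\Delta(r)=\sum_{l\ge r/4}l|p_l-q_l|+r^{1-\alpha}\sum_ll|p_l-q_l|,\qquad\Sigma=\sum_{r\ge1}r\Delta(r)^2 .$$
*For large $n$, the total variation distance between the laws of the data in the models $(P,Q)$ and $(Q,P)$ is at most $C\sqrt{K\Sigma/n}+nKe^{-cn}$.*

*Proof.* Let $I$ and $I'$ be single edges in the two models, so that $I'$ has the law of $1-I$. In both models the lengths of the pieces have distribution $\pi=(P+Q)/2$. We attach the sign $+1$ to on-pieces and $-1$ to off-pieces.

*Step 1: one edge at a time.* Change the edges from one model to the other in $n$ steps. In each step, condition on the pieces of the other $n-1$ edges, except for the signs of the pieces of length one. These signs are independent and fair, because $p_1=q_1$. Outside an event of probability $Ke^{-cn}$, there are at least $m=\lfloor cn\rfloor$ of them at every time in $[1,K]$.

By Pinsker's inequality it therefore suffices to prove
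$$\mathrm{KL}(I+V\,\|\,I'+V)\le CK\Sigma/n^3,\tag{19}$$
where $V(1),\dots,V(K)$ are independent $\mathrm{Bin}(m,1/2)$ variables, independent of the edge.

*Step 2: comparison with sparse sampling.* Let $b_0$ and $b_1$ be the mass functions of $V(1)$ and $V(1)+1$. For $0<x<1$,
$$\sum\frac{(b_1-b_0)^2}{xb_1+(1-x)b_0}\le\frac1{x(1-x)}\sum\frac{(b_1-b_0)^2}{b_1+b_0}=\frac\eta{x(1-x)},\qquad\eta=\frac2{m+1}.$$
Integrating twice in $x$ shows that adding $V(1)$ multiplies the divergence between any two Bernoulli laws by at most $\eta$. Revealing the input with probability $\eta$, and erasing it otherwise, multiplies that divergence by exactly $\eta$.

As in [19], we replace the first operation by the second, one coordinate at a time, using the chain rule given the other outputs. The left-hand side of (19) is then at most $\mathbb E\,\mathrm{KL}(I_{\mathcal S}\|I'_{\mathcal S})$. Here $\mathcal S$ contains each point of $[1,K]$ independently with probability $\eta$, and $I_{\mathcal S}$ is the restriction of $I$ to $\mathcal S$.

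*Step 3: independent clusters.* Let $D=\lfloor c_3n\rfloor$, with $c_3$ small. Split $\mathcal S$ into clusters at the gaps of length at least $2D$. For each cluster $\mathcal C$, reveal the positions, but not the signs, of the pieces that contain $\min\mathcal C-D$ and $\max\mathcal C+D$. This can only increase the divergence, and the revealed information has the same law in both models.

Given this information, the signs of the revealed pieces and the stretches between them are independent. A revealed piece that meets $\mathcal S$ is longer than $D$, so its sign is fair in both models. It remains to consider, for each cluster, its points in the stretch $[s,t)$ between its two revealed pieces. On this stretch we have the model conditioned on renewals at $s$ and $t$, with expectation denoted by $\mathbb E_{s,t}$.

Let $u$ now be the renewal sequence of $\pi$. As in Lemma 2, $|u_k-\lambda'|\le Ck^{1-\alpha}$. Together with $u_k\ge\pi_1^k$, this gives $u_k\ge c$. Any $i$ given points are therefore all pieces of length one with probability at least $c^i$, and each sign pattern on them has probability at least $(c/2)^i$.

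Write $\sigma_E=\prod_{k\in E}(2I(k)-1)$. The two models differ by a global change of sign, so their even moments agree. Bounding the divergence by the $\chi^2$-distance, a cluster of $i$ points contributes at most
$$C^i\max\big\{(\mathbb E_{s,t}\sigma_E)^2:\ E\subset\mathcal C\cap[s,t),\ |E|\text{ odd}\big\}.\tag{20}$$

*Step 4: odd moments.* Let $|E|$ be odd, let $k\in E$, and let $r$ be the distance from $k$ to $(E\setminus\{k\})\cup\{s-1,t\}$. We claim that
$$|\mathbb E_{s,t}\sigma_E|\le C|E|\,\Delta(r).\tag{21}$$
Put $d_l=(p_l-q_l)/2$. Given the positions of the pieces, the mean of $\sigma_E$ is the product of $d_l/\pi_l$ over the pieces that contain an odd number of points of $E$. There is at least one such piece.

Suppose first that the piece containing $k$ has length at least $r/4$. Retain one factor of the product, belonging either to this piece or to another one. One or two prescribed intervals are pieces with probability at most $C$ times the product of their $\pi$-weights. So this case contributes at most
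$$C\sum_{l\ge r/4}l|d_l|+C|E|\,r^{1-\alpha}\sum_ll|d_l| .$$

The remaining contribution equals
$$\frac1{u_{t-s}}\sum_{x\le k<y,\ y-x<r/4}V_-(x)\,d_{y-x}\,V_+(y).$$
Here $V_-(x)$ is the mean of $\sigma_{E\cap[s,k)}\mathbf 1\{\text{renewal at }x\}$ for the process started at $s$, and $V_+(y)$ is its analogue in reversed time from $t$.

Condition on the first renewal after $k-r$, which occurs after $k-r/2$ with probability $O(r^{1-\alpha})$. The estimate for $u$ shows that $V_-$ is constant on the range of summation, up to $O(r^{1-\alpha})$. The same holds for $V_+$. The constant parts produce a bounded multiple of $\sum_{l<r/4}ld_l$. This sum equals $-\sum_{l\ge r/4}ld_l$, because $P$ and $Q$ have the same mean. This proves (21).

*Step 5: summation over the clusters.* Let $g$ be the second smallest gap of $\mathcal C$. If $|E|\ge3$, choose $k\in E$ that is not an end point of the smallest gap. Its distance to the rest of $\mathcal C$ is then at least $g$. As $\Delta$ is nonincreasing, (20) is at most
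$$C^i\Big(\mathbf 1\{i\ge3\}\Delta(g)^2+\sum_{k\in\mathcal C\cap[s,t)}\big(\Delta(k-s+1)^2+\Delta(t-k)^2\big)\Big).$$
The point $s$ takes any given value beyond $\min\mathcal C-D/2$ with probability $O(D^{-\alpha})$, and symmetrically for $t$. Hence each term of the sum has expectation at most
$$C\Delta(D/2)^2+CD^{-\alpha}\sum_r\Delta(r)^2\le C\Sigma/D^2 .$$

The expected number of clusters with $i$ points and prescribed gaps is at most $K\eta^i$. There are at most $(2D)^{i-1}$ choices for the gaps. For $i\ge3$, at most $i^2g(2D)^{i-3}$ of them have second smallest gap $g$. The total is therefore at most
$$\frac{CK\Sigma}{D^3}\sum_{i\ge1}(C\eta D)^i .$$
The series converges for small $c_3$, and (19) follows. ∎

### 5.4. Proof of Theorem 1(ii)

It suffices to find two models, with indices $\alpha$ and $\alpha+\delta$, for which the laws of the data are at total variation distance at most $1/2$. Since $R_j\le1$, taking $c$ small ensures $\alpha+\delta\le\bar\alpha$. Each construction below remains valid for smaller $\delta$.

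*The bound $r_0$.* Take $\ell_0=\ell_1=L_0$ and $\delta=cr_0$, so that (12) holds. Let $Q$ be the point mass at $1$, which makes $Y$ geometric. The models $(P_0,Q)$ and $(P_\psi,Q)$ lie in $\mathscr C_2(\alpha)$ and $\mathscr C_2(\alpha+\delta)$. By Proposition 3(i) and (4), their distance is at most $C\delta/r_0\le1/2$, even if every edge is observed.

*Reduction.* If $L_j>n$, then $K\ge n^{2\kappa+2\alpha-3}$. As $\alpha>2$, this implies $L_0\ge cL_1$, and so $R_j\le Cr_0$. We may therefore assume $L_j\le n$, which gives $K\le n^{2\bar\alpha}$. We may also assume that $n$ is large, since otherwise $r_0\ge c$. Take
$$\ell_0=L_j,\qquad\ell_1\in\{L_j,L_1\},\qquad\delta=c\min\Big\{\frac{r_j}{a(L_j)},\frac{r_1}{a(L_1)}\Big\}.\tag{22}$$
Again (12) holds.

*The class $\mathscr C_2$.* Use the models $(P_0,Q)$ and $(P_\psi,Q)$ as above. By Proposition 3(ii) and (4), their distance is at most $C\delta(a(L_2)/r_2+a(L_1)/r_1)\le1/2$.

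*The class $\mathscr C_3$.* Choose $c_2>0$ such that $(1-2c_2)(2\alpha-3)>\alpha-1$. Let $\psi^\flat(x)=\psi(x)\,\omega^\flat(\log x/\log n)$, where $\omega^\flat$ is a smooth cutoff equal to one below $1-2c_2$ and to zero above $1-c_2$. Then $\psi^\flat$ is admissible and satisfies (13). Consider the three models
$$(P_\psi,P_0),\qquad(P_{\psi^\flat},P_0),\qquad(P_0,P_{\psi^\flat}).$$
The first lies in $\mathscr C_3(\alpha+\delta)$ and the last in $\mathscr C_3(\alpha)$.

Apply Proposition 3(ii), with $\ell=n^{1-2c_2}$, to the first two models. By the choice of $c_2$, their distance is at most $C\delta a(L_1)/r_1$.

For the last two models, (13) gives $|p_l-q_l|\le C\delta a(l)l^{-1-\alpha}\mathbf 1\{l\ge L_3\}$. Hence
$$\Sigma\le C\delta^2a(L_3)^2L_3^{4-2\alpha}.$$
By Proposition 4, their distance is at most $C\delta a(L_3)/r_3+nKe^{-cn}$. For small $c$ in (22), the two distances add up to at most $1/2$.

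*Choice of $\ell_1$.* The two choices in (22) allow $\delta$ of the orders
$$\min\{r_j,\ r_1/\log3n\}\qquad\text{and}\qquad\min\{r_j/\log3n,\ r_1\}.$$
The larger of these equals $\min\{r_1,r_j\}$ outside the window in the theorem, and it is always at least $\min\{r_1,r_j\}/\log3n$. Together with the bound $r_0$, this completes the proof. ∎

## 6. Discussion and concluding remarks

Theorem 1 shows when the long-range correlations suggested in [15] are the right tool. They attain the optimal rate in a large graph with a negligible off-time tail. If the off-time tail may be heavier, the third-order identity (5) takes their place, and the optimal rate tends to zero only if $K/n\to\infty$. For $n=K^\nu$ with $\nu<\nu_2$, a heavier off-time tail does not affect the rate.

Several questions are not settled here.

(i) We assumed $\gamma>2$. When an off-time with infinite variance masks the on-time tail, the other edges produce noise with long memory, and we expect the scale $n\log n$ to change.

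(ii) Classes with $\mathbb P(Y\ge k)=O(k^{-\beta})$ and $\alpha<\beta<\alpha+\kappa$ lie between $\mathscr C_2$ and $\mathscr C_3$. Theorem 1 gives their rate for $\nu<\nu_2$, but only bounds for larger graphs. The logarithmic factor in the crossover window and adaptation to $\kappa$ also remain open.

(iii) Our lower bounds beyond $r_0$ concern the edge count. The operation behind (16) does not preserve the number of wedges or triangles, so those observations require a different argument.

## Appendix A. Block averages of a single edge

We prove Lemma 3. By the *overlap* of an on-time we mean the number of its points in $[1,L]$. The expected number of on-times with overlap at least $i$ is
$$\mathcal N(i)=\lambda\sum_{k\ge i}\mathbb P(X\ge k)+\lambda(L-i)\,\mathbb P(X\ge i)\le CLi^{-\alpha},\qquad1\le i\le L .$$

*Step 1: a large average requires a long on-time.* This is a truncation argument of Fuk–Nagaev type [6]. Let $x\ge L^{-1/4}$ and $t=xL/(4\bar\alpha)$. Suppose that $w>x$ and that all overlaps are smaller than $t$.

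The incomplete cycles at the two ends of the block contribute at most $2t\le xL/2$ to $Lw$. The complete cycles contribute an initial segment of the iid centered sequence $Z_i=(1-\varrho)X_i-\varrho Y_i$, and each term of this segment is at most $t$. Therefore
$$\max_{l\le L}\sum_{i\le l}\min\{Z_i,t\}\ge xL/2 .$$
The summands have nonpositive mean and bounded second moment. Bennett's inequality [4], combined with Doob's maximal inequality, bounds the probability of this event by
$$\big(C/(tx)\big)^{xL/(2t)}\le CL^{-\bar\alpha}.$$
Adding $\mathcal N(\lceil t\rceil)$ proves the first bound in (i). Interchanging on and off gives the second.

*Step 2: proof of (ii).* Take $x=\varepsilon$ in Step 1, and let $N$ be the number of on-times with overlap at least $t$. Then $\mathbb EN\le CL^{1-\alpha}$ and $\mathbb E[N(N-1)]\le CL^{2-2\alpha}$. By Step 1,
$$\mathbb Eh(w)=\mathbb E[Nh(w)]+O(L^{-\alpha}).$$

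Condition on a given interval with overlap $i$ being an on-time. Then $Lw=(1-\varrho)i+S_-+S_+$, where $S_-$ and $S_+$ are the sums of $I(k)-\varrho$ over the parts of the block before and after it. Each has the law of a stationary sum conditioned on an adjacent switch, an event of probability $\lambda$. By (1) and (2), $|\mathbb ES_\pm|\le C$ and $\mathbb ES_\pm^2\le CL$.

By Taylor's formula, the conditional mean of $h(w)$ is $h((1-\varrho)i/L)+O(1/L)$. Summing over the intervals, and then by parts, gives
$$\mathbb Eh(w)=\sum_{i=1}^L\Big[h\Big(\frac{(1-\varrho)i}L\Big)-h\Big(\frac{(1-\varrho)(i-1)}L\Big)\Big]\mathcal N(i)+O(L^{-\alpha}).$$
Only the terms with $i\ge\varepsilon L$ are nonzero. Insert the tail expansion of $X$ and replace the sum by an integral to obtain the stated formula. The bracket in the integral defining $\Lambda$ decreases to $1/(\alpha-1)$. Integration by parts therefore gives $\Lambda\ge\lambda C_Xh(1-\varrho)/(\alpha-1)$.

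*Step 3: proof of (iii).* There are three cases.

- The edge is on at time $L$, with residual on-time above $x/2$. This has probability $O(x^{1-\alpha})$.
- The edge is on at time $L$, and its next off-time is at least $x/2-1$. That off-time is independent of $w$, so this case contributes $O(L^{1-\alpha}x^{-\gamma})$.
- The edge is off at time $L$. The current off-time then started at some $k\le L$ and has length at least $x$. Before $k$, the edge was already on at more than $(\varrho+\varepsilon/2)L$ points of the block, which implies $w>\varepsilon/2$ whatever happens later. By the renewal property at $k$ and part (i), the sum over $k$ is $O(L^{2-\alpha}x^{-\gamma})$.

For $x\ge L/2$, each of these bounds is $O(L^{1-\alpha}(x/L)^{1-\gamma})$. ∎
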